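\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\filt}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lb}{L_{\delta}}
\newcommand{\safe}{\textnormal{\textsc{Safe}}}
\newcommand{\reg}{\textnormal{\textsc{Regression}}}

\title{The Exact Price of a Verdict: Instance-Optimal and Minimax\\
Label Complexity for Certified Model Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a model update is promoted, an auditor must certify that it raises the
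risk by less than a tolerance $\eps$. \citet{bala} showed that this takes
$\widetilde\Theta(\rho^2/\eps^2)$ labels in the worst case, where $\rho$ is
the disagreement rate of the two models. We determine the cost on every data
distribution, for general bounded losses. If a label costs $1$ and an
unlabeled input costs $c\ge0$, the least expected cost of a verdict is
$(1/\kappa_c+o(1))\log(1/\delta)$ as the error level $\delta$ tends to zero,
with an explicit constant $\kappa_c$. The lower bound covers all sound
auditors. One auditor attains it on every distribution, with no model of the
labels and no knowledge of the traffic. At fixed $\delta$ we determine the
minimax label complexity up to an additive term independent of $\delta$. A
simple audit that does not know $\rho$ certifies a harmless update with
$(2+O(\eps/\rho))\rho^2\eps^{-2}\log(1/\delta)$ expected labels, and the
constant $2$ is optimal. For $L$-Lipschitz losses the same law holds with
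$\rho$ replaced by $L$ times the mean distance between the outputs, which
settles a question left open in that paper.
\end{abstract}

\section{Introduction}

A deployed model $f$ is about to be replaced by a candidate $g$. Both can be
run cheaply on live traffic, but learning which one was right takes a human
label. Let $D$ be the loss of $g$ minus the loss of $f$ on a random example
$(X,Y)$, and let $\Delta=\E[D]$. The operator wants a certificate that
$\Delta<\eps$ or an alarm that $\Delta>0$, wrong with probability at most
$\delta$.

\citet{bala} found the worst-case rate for this problem when the loss is
determined by the prediction. For losses in $[0,1]$ and $\Delta\le\eps/2$,
that paper's protocol certifies with
$\widetilde O((\rho^2/\eps^2+\rho/\eps)\log(1/\delta))$ labels. On one hard
instance with $\rho\ge2\eps$, every auditor needs
$\frac{\rho^2}{4\eps^2}\log\frac1{2.4\delta}$. The two bounds differ by
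constants and logarithmic factors. They also leave open what a given update
costs, how labels trade against waiting time, and what is optimal for losses
that read scores. We answer these three questions and close the gap.

\paragraph{The cost formula.}
For an input $x$, let $U_x(\kappa)$ be the largest mean of $D$ under a label
law $Q_x$ with $\KL(P_x\|Q_x)\le\kappa$, where $P_x$ is the true label law.
When unlabeled traffic is free, the least expected number of labels for a
certificate is
\begin{equation}\label{eq:intro}
\Big(\frac1{\kappa_0}+o(1)\Big)\log\frac1\delta,
\qquad
\kappa_0=\sup\big\{\kappa>0:\ \E[U_X(\kappa)]<\eps\big\}.
\end{equation}
The lower bound has a simple reason. If the average index reaches $\eps$, there
is an unsafe world against which no label, wherever it is bought, gives more
than $\kappa$ nats of evidence on average. The work lies in showing that a
single audit collects evidence at the rate $\kappa_0$ on every distribution,
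and in extending both halves to priced traffic.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
\item \textbf{The exact cost of every instance.} Our main result is the
optimal constant $1/\kappa_c$, among all sound auditors, for every
distribution and every price $c$ (Theorems~\ref{thm:upper}
and~\ref{thm:lower}).
\item \textbf{The minimax cost at every error level.} For every traffic
distribution the worst-case label cost is that of testing one coin, up to an
additive term free of $\delta$ (Theorem~\ref{thm:minimax}).
\item \textbf{A simple audit with the sharp constant.}
Theorem~\ref{thm:envelope} removes the hidden logarithms from the
certification bound of \citet{bala} and attains the optimal leading constant
without knowing $\rho$.
\item \textbf{Lipschitz losses.} With $\eta$ the distance between the two
outputs, the label complexity is governed by $(\E\eta)^2$
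(Corollary~\ref{cor:soft}). The earlier upper bound had $\E[\eta^2]$ and no
matching lower bound.
\end{enumerate}

\section{Related Work}

\paragraph{Sequential audits of model updates.}
Besides \citet{bala}, the closest work is \citet{zhou}. They sample from a
known finite pool, correct each label with a judge's prediction, and derive the
sampling design under which a betting test grows fastest. They prove it
asymptotically optimal among tests that bet on the judge-corrected estimate.
We optimize over all auditors, on a stream whose distribution is unknown. The
restriction matters. Proposition~\ref{prop:gap} shows that their growth rate
can fall short of $\kappa_0$ by an unbounded factor even when the judge
predicts the true conditional mean.

\paragraph{Label-efficient evaluation.}
\citet{sawade} and \citet{zrnic} choose labeling probabilities for a fixed
budget through the variance. Our bets reparametrize the importance-weighted
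bets of \citet{xu}, which build on \citet{wsr}; see also \citet{csillag}.
\citet{xu} pose the joint choice of labeling rule, control variate and stake,
and optimize a quadratic lower bound on the growth rate. We solve the
label-priced problem for the growth rate itself. Sampling in proportion to an
observable error bound, which our simple audit uses, comes from election
auditing \citep{aslam} and active learning \citep{iwal}. \citet{camilleri}
study the trade between stream length and labels for linear bandits, and
\citet{ham} price data, AI scores and labels in a test of a proportion.

\paragraph{Sequential design.}
Optimal constants of max-min form go back to \citet{chernoff} and \citet{gk}.
They are known for fully labeled streams \citep{agrawal} and for finitely many
arms \citep{juneja,ds}. For finitely many strata of known weight,
\citet{spertus} construct tests and \citet{hait} gives an information lower
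bound. In that special case \eqref{eq:intro} evaluates the classical max-min
constant. Here the input space is arbitrary, its law is unknown, and inputs
have a price. We use the change-of-measure method of \citet{kcg} and the
two-stage idea of \citet{ks}. When $0<\Delta<\eps$ both verdicts are true, a
situation studied for bandits by \citet{dk}. The function $U_x$ is the KL upper
confidence index \citep{cappe}, and its dual form \eqref{eq:U} is known
\citep{honda,vanparys}.

\section{Setting and the Splitting Identity}

The pairs $(X_t,Y_t)$ are i.i.d.\ from an unknown law $P$ on a product
$\mathcal X\times\mathcal Y$ of standard Borel spaces. The input contains all
that is visible without a label, including model outputs and judge scores. We
write $P_X$ for its law, and $P_x$ and $\E_x$ for the law of the label and the
expectation given $X=x$. The paired difference is $D=d(X,Y)$ for a known
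measurable $d$, scaled so that $|d|\le1$. We fix $\eps\in(0,1)$ and write
$\Lb=\log(1/\delta)$ for $\delta\in(0,1)$.

\begin{assumption}[Attained range]\label{ass}
There are measurable maps $y_\pm:\mathcal X\to\mathcal Y$ with
\[
a(x):=d(x,y_-(x))\le d(x,y)\le d(x,y_+(x))=:b(x)\quad\text{for all }x,y.
\]
Moreover $\inf_x a(x)<0$ and $\beta:=\sup_x b(x)>\eps$.
\end{assumption}

We make this assumption throughout. Its first part is automatic for finite
label sets, and its second part excludes degenerate problems. For $0/1$ loss,
$b=-a$ is the disagreement indicator.

\paragraph{Verdicts.}
An auditor acts on its observations and an independent random seed. At each
step it draws the next input, buys the label of any input drawn so far and not
yet labeled, or stops. On stopping it may issue \safe{}, asserting
$\Delta<\eps$, or \reg{}, asserting $\Delta>0$. It is \emph{$\delta$-sound} if
under every law it issues a false verdict with probability at most $\delta$.
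If it draws $\tau$ inputs and buys $N$ labels, its cost is $c\tau+N$, with
$0\cdot\infty=0$. The operator fixes a nonempty set $\cV$ of verdicts that end
the audit.

We state definitions and proofs for \safe{}. Those for \reg{} follow on
replacing $(d,\eps)$ by $(-d,0)$. For $r\ge b(x)$ define the conditional
geometric mean
\[
H_x(r)=\exp\E_x[\log(r-D)].
\]

\begin{lemma}[Splitting identity]\label{lem:split}
Let $s>\beta$, $b(x)<r(x)<s$ and $0<\pi(x)<1$. Draw the labeling indicator
$I\sim\mathrm{Bern}(\pi(X))$ independently of $Y$ given $X$, and set
\begin{equation}\label{eq:bet}
M=\frac1{s-\eps}\Big(I\,\frac{r(X)-D}{\pi(X)}+(1-I)\,\frac{s-r(X)}{1-\pi(X)}\Big)>0.
\end{equation}
Then $\E[M]=(s-\Delta)/(s-\eps)$. For every $\kappa>0$, with $r=r(x)$ and
$\pi=\pi(x)$,
\[
\E_x[\log M-\kappa I]=\log\frac{s-r+e^{-\kappa}H_x(r)}{s-\eps}-\kl(\pi,\pi^\circ),
\qquad
\pi^\circ=\frac{e^{-\kappa}H_x(r)}{s-r+e^{-\kappa}H_x(r)},
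\]
where $\kl$ is the binary relative entropy.
\end{lemma}

\begin{proof}
Averaging over $I$ gives $(s-D)/(s-\eps)$. The left side of the second identity
is $\pi\log\frac{e^{-\kappa}H_x(r)}\pi+(1-\pi)\log\frac{s-r}{1-\pi}-\log(s-\eps)$,
which rearranges to the right side.
\end{proof}

The bet splits the payoff $s-D$ into a part that needs the label and a part
that does not. If each label is charged $\kappa$ nats, the lemma gives the best
labeling probability and leaves one concave maximization per input. This leads
to the definitions
\begin{align}
V_x(s)&=\max_{b(x)\le r\le s}\big\{s-r+e^{-\kappa}H_x(r)\big\},
&\Phi_{\safe}(\kappa)&=\sup_{s>\beta}\ \E\log\frac{V_X(s)}{s-\eps},\label{eq:Phi}\\
U_x(\kappa)&=\min_{r\ge b(x)}\big\{r-e^{-\kappa}H_x(r)\big\},
&\kappa_c&=\sup\Big\{\kappa>0:\max_{v\in\cV}\Phi_v(\kappa)>c\kappa\Big\}.\label{eq:U}
\end{align}
Appendix~\ref{app:index} shows that $\kappa_c\in(0,\infty]$ whenever a verdict
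in $\cV$ is true. It also shows that $\Phi_{\safe}\ge0$ and
\begin{equation}\label{eq:zero}
\Phi_{\safe}(\kappa)=0\quad\Longleftrightarrow\quad\E[U_X(\kappa)]\ge\eps.
\end{equation}
So for $\cV=\{\safe\}$ and $c=0$ we recover the constant in \eqref{eq:intro}.

\section{The Two Protocols}

\subsection{The envelope audit}

Let $h:\mathcal X\to[0,1]$ be a known measurable envelope, meaning
$|d(x,y)|\le h(x)$, and fix a margin $\gamma\in(0,\eps]$. Label input $t$ with
probability $h(X_t)$. Let $I_t$ be the labeling indicator,
$N_t=I_1+\dots+I_t$, and $Z_t=I_tD_t/h(X_t)$, which is $0$ if no label is
bought. With the stake
\[
\theta_t=\gamma/\widehat\sigma_t\le1,\qquad
\widehat\sigma_t=\eps+(1+N_{t-1})/t,
\]
maintain the statistics
\[
S_t^{\safe}=\sum_{i\le t}\Big(\theta_i(\eps-Z_i)-\frac{\theta_i^2}2(I_i+\eps)\Big),
\qquad
S_t^{\reg}=\sum_{i\le t}\Big(\theta_iZ_i-\frac{\theta_i^2}2(I_i+\eps)\Big).
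\]
Stop and issue $v\in\cV$ as soon as $S_t^v\ge\Lb$. The audit does not know
$\bar h:=\E[h(X)]$. For a loss in $[0,1]$ determined by the prediction, the
disagreement indicator is an envelope and $\bar h=\rho$.

\subsection{The learned audit}

Fix a countable algebra that generates the $\sigma$-field of $\mathcal X$. A
\emph{design} for \safe{} consists of a rational $s>\beta$ and two simple
functions $u,\pi$ over this algebra with rational values in $(0,1)$. It makes
the bet \eqref{eq:bet} with $r=b+u\cdot(s-b)$. List the designs for all
verdicts in $\cV$ as $j=1,2,\dots$. Each bet $M_j$ obeys a known bound
$|\log M_j|\le K_j<\infty$. Write $G_j=\E[\log M_j]$ and
$\bar\pi_j=\E[\pi_j(X)]$.

The audit runs rounds $k=1,2,\dots$ on fresh traffic. Round $k$ uses
$L_{\delta,k}=\log(2^k/\delta)$ and $n=n_k=\lceil L_{\delta,k}^{1/8}\rceil$.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
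\item Draw and label $n^6$ pilot inputs. For each $j\le n$ with $K_j\le n$, let
$\widehat G_j$ and $\widehat\pi_j$ be the pilot averages of
$\E[\log M_j\mid X,Y]$ and $\pi_j(X)$.
\item Among these designs keep those with $\widehat G_j\ge3/n$, and put
$T_j=\lceil L_{\delta,k}/(\widehat G_j-2/n)\rceil$. Select one that minimizes
$T_j\,(c+\widehat\pi_j+1/n)$. If none is kept, go to the next round.
\item Run the selected design on $T_j$ new inputs. If the product of its bets
is at least $2^k/\delta$, stop and issue its verdict. Otherwise go to the next
round.
\end{enumerate}

\section{Theory}

The letter $C$ denotes universal constants. Proofs are in
Appendix~\ref{app:proofs}.

\subsection{Validity}

\begin{theorem}[Soundness]\label{thm:valid}
Both audits are $\delta$-sound.
\end{theorem}

\subsection{Label-complexity upper bounds}

\begin{theorem}[Cost at a fixed error level]\label{thm:envelope}
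Suppose that $\safe\in\cV$ and $\Delta\le\eps-\gamma$, or that $\reg\in\cV$ and
$\Delta\ge\gamma$. The envelope audit satisfies
\[
\E[\tau]\le\frac{2(\bar h+\eps)}{\gamma^2}\,\Lb+\frac{C\,(1+\sqrt{\Lb})}\gamma,
\qquad \E[N]=\bar h\,\E[\tau].
\]
Moreover, with probability at least $1-\delta$,
\[
\tau\le C\,\frac{\bar h+\eps}{\gamma^2}\log\frac3\delta
\qquad\text{and}\qquad
N\le C\Big(1+\frac{\bar h(\bar h+\eps)}{\gamma^2}\Big)\log\frac3\delta .
\]
\end{theorem}

With $\bar h=\rho$ and $\gamma=\eps/2$, the second display gives the
certification bounds of \citet{bala} with $O$ in place of $\widetilde O$
throughout $\rho\ge\eps/2$, the range in which that paper's zero-label
guarantee stops applying. With this margin and both verdicts allowed, the
theorem covers every distribution.

\begin{theorem}[Cost of an instance]\label{thm:upper}
For every $c\ge0$ and every $P$ under which some verdict in $\cV$ is true, the
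learned audit stops almost surely and
\[
\limsup_{\delta\to0}\frac{\E[c\tau+N]}{\Lb}\le\frac1{\kappa_c}.
\]
\end{theorem}

\subsection{Matching lower bounds}

\begin{theorem}[Lower bound for all auditors]\label{thm:lower}
Fix any $P$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item If a $\delta$-sound auditor issues verdict $v$ with probability
$p\ge\delta$ under $P$, then
\[
\Phi_v(\kappa)\,\E[\tau]+\kappa\,\E[N]\ge\kl(p,\delta)\qquad\text{for every }\kappa>0.
\]
\item Consider $\delta$-sound auditors, one for each $\delta$, that issue a
verdict in $\cV$ under $P$ with probability tending to one as $\delta\to0$.
Then for every $c\ge0$,
\[
\liminf_{\delta\to0}\frac{\E[c\tau+N]}{\Lb}\ge\frac1{\kappa_c}.
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together are the main result. The
cost of the learned audit is $(1/\kappa_c+o(1))\Lb$ on every instance. No sound
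auditor has a smaller constant on any instance, even one that is tuned to that
instance and may label past inputs.

The disagreement rate does not determine this constant. Take $0/1$ loss with
$\Delta=0$ and $\rho>\eps$. If $D$ is a fair sign given each disagreeing input,
then $\kappa_0=-\frac12\log(1-\eps^2/\rho^2)$. If $D$ is a function of $X$, then
$U_x(\kappa)=b(x)-e^{-\kappa}(b(x)-D)$ and $\kappa_0=-\log(1-\eps/\rho)$. For
$\rho\gg\eps$ the two constants $1/\kappa_0$ are about $2\rho^2/\eps^2$ and
$\rho/\eps$, although $D$ has the same law in both cases.

We next fix $\delta$ and take the worst case over labels. For a traffic law
$\nu$ and a level $\Delta_0<\eps$, consider all $P$ with $P_X=\nu$ and
$\Delta\le\Delta_0$. Let $N^\star$ be the infimum of $\sup_P\E_P[N]$ over
$\delta$-sound auditors that issue \safe{} almost surely under each such $P$.
Soundness is still required under all laws. Write $\bar a$ and $\bar b$ for the
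means of $a$ and $b$ under $\nu$.

\begin{theorem}[Minimax label complexity]\label{thm:minimax}
If $\bar b<\eps$ then $N^\star=0$. If $\bar a<\Delta_0<\eps<\bar b$, put
$p_0=\frac{\Delta_0-\bar a}{\bar b-\bar a}$ and
$p_1=\frac{\eps-\bar a}{\bar b-\bar a}$. Then for every $\delta\in(0,1)$,
\[
\frac{\Lb}{\kl(p_0,p_1)}\ \le\ N^\star\ \le\
\frac{\Lb+\log\frac{1-p_0}{1-p_1}}{\kl(p_0,p_1)}.
\]
\end{theorem}

The first claim and the hard instance extend the zero-label tier and the
two-world construction of \citet{bala}. The upper bound embeds the test of
\citet{wald} in the stream.

\begin{corollary}[The sharp constant]\label{cor:sharp}
Let $b=-a=h$, $\bar h>\eps$ and $\Delta_0=0$. This includes $0/1$ loss, with
$\bar h=\rho$. Then
\[
0\ \le\ N^\star-\frac{2\Lb}{-\log(1-\eps^2/\bar h^2)}\ \le\ 2+\frac{2\bar h}\eps .
\]
Uniformly over $\bar h\ge2\eps$ and $\delta\le\frac12$, both $N^\star$ and the
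worst-case expected label count of the envelope audit with $\gamma=\eps$ and
$\cV=\{\safe\}$ equal $(2+O(\eps/\bar h))\,\bar h^2\eps^{-2}\Lb$.
\end{corollary}

\subsection{The value of the control variate}

The bet \eqref{eq:bet} equals $1+(\eps-Z)/(s-\eps)$, where $Z=m+I(D-m)/\pi$ is
the usual corrected estimate with control variate $m=(r-\pi s)/(1-\pi)$. At a
maximizer $r<s$ in \eqref{eq:Phi} with $\pi=\pi^\circ$, this gives
$m(x)=U_x(\kappa)$. The optimal control variate is thus an upper confidence
index, whereas the variance is minimized by $\E_x[D]$.

To measure the difference, give a test the traffic law $\nu$ on a finite input
set. Let it draw $X$ from any law $\alpha$ that is positive on disagreements,
buy the label, and bet
\begin{equation}\label{eq:sold}
1+\lambda\Big(\eps-\E_\nu[m]-\frac{\nu(X)}{\alpha(X)}\,(D-m(X))\Big),
\end{equation}
where $\lambda\ge0$ keeps the bet nonnegative for every possible label.
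\citet[Theorem~1]{zhou} maximize the expected logarithm of this bet over
$\alpha$ and $\lambda$ for a given $m$.

\begin{proposition}[The conditional mean is not enough]\label{prop:gap}
Take $0/1$ loss, $\eps<\frac12$ and $\cV=\{\safe\}$. For each $p\in(0,\frac14]$
there is a law on three inputs with $\kappa_0\ge\log2$ under which every bet
\eqref{eq:sold} with $m(x)=\E_x[D]$ has expected logarithm at most
$C\sqrt p\,\log(1/p)$.
\end{proposition}

\subsection{Losses that read scores}

Suppose the loss is $L$-Lipschitz in the model output and put
$\eta=\|g(X)-f(X)\|$. \citet{bala} states the label bound
$\widetilde O(L^2\E[\eta^2]/\eps^2+L\E[\eta]/\eps)$ and leaves the matching
lower bound open.

\begin{corollary}[Lipschitz losses]\label{cor:soft}
Let $\mu=L\,\E[\eta]\ge2\eps$ and $\delta\le\frac12$. The envelope audit with
$h=\min\{1,L\eta\}$, $\gamma=\eps$ and $\cV=\{\safe\}$ certifies every update
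with $\Delta\le0$ using at most
\[
\big(2+O(\eps/\mu)\big)\,\frac{L^2(\E\eta)^2}{\eps^2}\,\Lb
\]
labels in expectation. For absolute loss with outputs in $[0,1]$ and binary
labels, where $L=1$, this expression equals $N^\star$ at $\Delta_0=0$, whatever
the law of the outputs.
\end{corollary}

Since $\E[\eta^2]/(\E\eta)^2$ is unbounded, the earlier upper bound cannot be
matched in general.

\section{Limitations and Scope}

\textbf{Asymptotics.} Theorem~\ref{thm:upper} holds for each fixed $P$, and we
claim no rate uniform in $P$. The learned audit proves attainability and is not
designed for practical values of $\delta$. \textbf{Tuning.} The upper bound of
Theorem~\ref{thm:minimax} uses $\bar a$, $\bar b$ and arbitrarily long streams.
The envelope audit needs neither, but its bound is set by the chosen margin and
does not improve when the true margin is larger. \textbf{Scope.} We treat
i.i.d.\ traffic and report no experiments.

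\section{Conclusion}

Charging for labels in nats turns the design of an audit into one scalar
problem per input and one global scalar problem. The solution yields both the
best bet and the unsafe world that is hardest to rule out, and their values
agree. This determines the leading cost of a certified verdict on every
instance. In the worst case it sharpens the rate
$\widetilde\Theta(\rho^2/\eps^2)$ to $2\rho^2\eps^{-2}\log(1/\delta)$ at leading
order.

\appendix

\section{The Index and the Least Favorable Law}\label{app:index}

\paragraph{Basic properties.}
Fix $\kappa>0$. On $(b(x),\infty)$ we have
\[
H_x'(r)=H_x(r)\,\E_x\big[(r-D)^{-1}\big],\qquad
H_x''(r)=-H_x(r)\,\mathrm{Var}_x\big((r-D)^{-1}\big)\le0.
\]
By monotone convergence $H_x$ is continuous at $b(x)$. Also
$r-b(x)\le H_x(r)\le r+1$, and $H_x'(r)\le(r+1)/(r-\beta)$ for $r>\beta$. Hence
\[
r_\kappa(x)=\inf\{r>b(x):H_x'(r)\le e^\kappa\}
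\]
is at most $s_\kappa:=(e^\kappa+1)/(e^\kappa-1)$. It is measurable because the
infimum may be taken over rationals. By concavity $r_\kappa(x)$ attains
$U_x(\kappa)\in[-1,1]$, and $\min\{r_\kappa(x),s\}$ attains $V_x(s)$.

Thus $V_x(s)=e^{-\kappa}H_x(s)$ for $s\le r_\kappa(x)$ and
$V_x(s)=s-U_x(\kappa)$ for $s\ge r_\kappa(x)$. For all $s>\beta$,
\[
s-\beta\le V_x(s)\le s-U_x(\kappa),\qquad
V_x'(s)=\max\{1,e^{-\kappa}H_x'(s)\}.
\]
By dominated convergence $F(s):=\E\log\frac{V_X(s)}{s-\eps}$ is continuously
differentiable. It tends to $0$ as $s\to\infty$, so $\Phi_{\safe}=\sup F\ge0$.
If $\E[U_X(\kappa)]\ge\eps$, Jensen's inequality gives $F\le0$. Otherwise
$sF(s)\to\eps-\E[U_X(\kappa)]>0$. This proves \eqref{eq:zero}.

Finally, the choice $r=s$ gives
$\Phi_{\safe}(\kappa)\ge\E\log\frac{s-D}{s-\eps}-\kappa$. If $\Delta<\eps$, the
expectation is positive for large $s$, and so $\kappa_c>0$.

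\begin{lemma}[Tilted labels]\label{lem:kernel}
For $s>\beta$ there is a probability kernel $(Q_x)$ with
\[
\E_{Q_x}[s-D]=V_x(s)/V_x'(s),\qquad \KL(P_x\|Q_x)\le\kappa+\log V_x'(s).
\]
\end{lemma}

\begin{proof}
Write $r=\min\{r_\kappa(x),s\}$, $b=b(x)$ and $V'=V_x'(s)$, and note that $V'=1$
unless $r=s$. If $D=b$ almost surely under $P_x$, then $r=b$ and $Q_x=P_x$
works. Otherwise consider the density
\[
q=\frac{e^{-\kappa}H_x(r)}{V'\,(r-D)}
\]
with respect to $P_x$. If $r>b$ then $e^{-\kappa}H_x'(r)=V'$, so $q$ integrates
to one and defines $Q_x$.

If $r=b$ then $H_x'\le e^\kappa$ on $(b,\infty)$. In this case $H_x(b)>0$.
Indeed, $H_x(b)=0$ would give $H_x(b+t)\le e^\kappa t$, that is,
$\E_x\log(1+(b-D)/t)\le\kappa$ for all $t>0$, which forces $D=b$ almost surely.
Letting the argument decrease to $b$ in $H_x'\le e^\kappa$ now shows that $D<b$
almost surely and that $q$ integrates to at most one. Define $Q_x$ by putting
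the missing mass on $y_+(x)$, where $r-d=0$.

In both cases $\E_{Q_x}[r-D]=e^{-\kappa}H_x(r)/V'$, and adding $s-r=(s-r)/V'$
gives the first claim. The second follows from
$\E_x[-\log q]=\kappa+\log V'$.
\end{proof}

For a finite measure $Q$ on $\mathcal X\times\mathcal Y$, let $q_0$ and $q_1$ be
the densities of the absolutely continuous parts of $Q_X$ and $Q$ with respect
to $P_X$ and $P$. Define
\[
\phi_{Q,\kappa}(x)=\max\big\{-\log q_0(x),\ \E_x[-\log q_1(x,Y)]-\kappa\big\}.
\]
The two terms are the net evidence against $Q$ from skipping $x$ and from
labeling it. If $Q'\ge tQ$ then $\phi_{Q',\kappa}\le\phi_{Q,\kappa}-\log t$
almost surely.

\begin{lemma}[Least favorable law]\label{lem:lfl}
For $\kappa,\iota>0$ there is a probability law $Q$ with $\Delta(Q)\ge\eps$,
with $Q\ge\vartheta P$ for some $\vartheta>0$, and with
$\E[\phi_{Q,\kappa+\iota}(X)]\le\Phi_{\safe}(\kappa)+\iota$. If
$\Phi_{\safe}(\kappa)=0$, it can be chosen with $Q_X=P_X$ and
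$\phi_{Q,\kappa+\iota}=0$ almost surely.
\end{lemma}

\begin{proof}
If $\Delta(P)\ge\eps$, take $Q=P$. Otherwise fix $\omega\in(0,\frac12)$ with
$-\log(1-2\omega)\le\iota$. We take
\[
Q=(1-\omega-\vartheta)Q^0+\omega Q^++\vartheta P,\qquad0<\vartheta\le\omega,
\]
for laws $Q^0$ and $Q^+$ chosen below with $\Delta(Q^+)>\eps$. Note that
$Q\ge e^{-\iota}Q^0$.

\emph{Case $\Phi_{\safe}(\kappa)=0$.} Apply Lemma~\ref{lem:kernel} with
$s>s_\kappa$. Then $\E_{Q_x}[D]=U_x(\kappa)$ and $\KL(P_x\|Q_x)\le\kappa$. The
law $Q^0=P_X(dx)Q_x(dy)$ has $\Delta(Q^0)\ge\eps$ by \eqref{eq:zero}. We claim
that $\E[b(X)]>\eps$. If not, then $\E[b(X)]=\eps$ and $D=b(X)$ almost surely
under $Q^0$. Since $P\ll Q^0$, this gives $\Delta(P)=\eps$, a contradiction.
Let $Q^+$ be the law of $(X,y_+(X))$. For small $\vartheta$ we get
$\Delta(Q)\ge\eps$. Also $Q_X=P_X$ and $\E_x[-\log q_1]\le\kappa+\iota$, as
required.

\emph{Case $\Phi_{\safe}(\kappa)>0$.} Let $Q^+$ be a point mass at which
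$d>\eps$. For $s>\beta$ and the kernel of Lemma~\ref{lem:kernel}, define
\[
Q^s(dx,dy)=(s-\eps)\,\frac{V_x'(s)}{V_x(s)}\,P_X(dx)\,Q_x(dy).
\]
Its total mass is $1+(s-\eps)F'(s)$. Lemma~\ref{lem:kernel} and $V_x'\ge1$ give
\[
\int(s-d)\,\mathrm dQ^s=s-\eps,\qquad
\phi_{Q^s,\kappa}(x)\le\log\frac{V_x(s)}{s-\eps}.
\]
Since $F$ is positive somewhere and tends to zero, $F'$ is negative somewhere.
If $F'(s)=0$ for some $s$, then $Q^0=Q^s$ is a probability law with
$\Delta(Q^0)=\eps$. Otherwise $F'<0$ everywhere, so every $Q^s$ has mass below
one. Form $Q^0$ by placing the missing mass at a point where $d\ge2\beta-s$.
Then $\Delta(Q^0)\ge\eps-2(s-\beta)$, and we take $s$ close to $\beta$. In
either event $\Delta(Q)\ge\eps$ for small $\vartheta$, and
$\E[\phi_{Q,\kappa+\iota}(X)]\le F(s)+\iota\le\Phi_{\safe}(\kappa)+\iota$.
\end{proof}

\section{Proofs}\label{app:proofs}

We use Wald's identity and two standard inequalities. Ville's inequality says
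that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with
probability at most $\delta$. Hoeffding's inequality says that an average of
$T$ i.i.d.\ variables in $[-n,n]$ exceeds its mean by $t$ with probability at
most $\exp(-Tt^2/(2n^2))$.

\subsection{Proof of Theorem~\ref{thm:valid}}

Under any law at most one verdict is false. In the learned audit, a design for
a false verdict has $\E[M_j]\le1$ by Lemma~\ref{lem:split}. Markov's inequality,
applied given the pilot, bounds the error probability of round $k$ by
$2^{-k}\delta$. Sum over $k$.

In the envelope audit let $\filt_t$ be the history. Then $|Z_t|\le I_t$ and
$\E[Z_t\mid\filt_{t-1}]=\Delta$. For $|z|\le1$, convexity gives
$e^{\theta z}\le(1+z\tanh\theta)\cosh\theta\le(1+z\tanh\theta)e^{\theta^2/2}$.
Hence
\[
\exp(\pm\theta_tZ_t-\theta_t^2I_t/2)\le1\pm Z_t\tanh\theta_t .
\]
If $\Delta\le0$, the plus sign shows that $\exp S_t^{\reg}$ is a
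supermartingale. If $\Delta\ge\eps$, the conditional mean with the minus sign
is at most $1-\eps\tanh\theta_t\le\exp(-\eps\theta_t+\eps\theta_t^2/2)$, because
$\tanh\theta\ge\theta-\theta^2/2$ on $[0,1]$. So $\exp S_t^{\safe}$ is a
supermartingale. Apply Ville's inequality.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:envelope}}

Wald's identity gives $\E[N]=\bar h\,\E[\tau]$. For the other claims we may
ignore the second verdict, which can only stop the audit earlier. Let $S_t$ be
the statistic of the verdict in the hypothesis and $\xi_t$ its increment. Put
$\sigma=\bar h+\eps\ge\gamma$, $W_t=I_t+\eps\le2$ and
$u_t=\sigma/\widehat\sigma_t$, so that $\theta_t=u_t\gamma/\sigma$. Then
$\xi_t\le\theta_tW_t$, $|\xi_t|\le\frac32\theta_tW_t$, and
\begin{equation}\label{eq:drift}
\E[\xi_t\mid\filt_{t-1}]\ge\theta_t\gamma-\frac{\theta_t^2\sigma}2
=\frac{\gamma^2}{2\sigma}\big(1-(1-u_t)^2\big).
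\end{equation}

\emph{Accuracy of the stake.} Fix $t$, and let $y=\sigma t$ and
$K=N_{t-1}\sim\mathrm{Bin}(t-1,\bar h)$. Then
\[
1-u_t=\frac{K+1-\bar ht}{K+1+\eps t}.
\]
Since $\E(K-\E K)^4\le3y^2+y$, the numerator has fourth moment at most
$24(1+y)^2$. The denominator is at least $1$, so when it is at least $y/2$ it is
at least $(1+y)/3$. When it is below $y/2$, we have $|1-u_t|\le y$,
$\bar h>\eps$ and $K<\E[K]/2$. By the Chernoff bound this has probability at
most $e^{-\E[K]/8}\le e^{-(y/2-1)/8}$. Together these give
$\E(1-u_t)^4\le C/(1+\sigma t)^2$. Hence, for a universal $C_0$,
\begin{equation}\label{eq:fourth}
\sum_{t\ge1}\E(1-u_t)^4\le C_0/\sigma .
\end{equation}

\emph{Expectation.} Let $\tau'=\min\{\tau,T\}$ and $z=\sigma\E[\tau']$. Optional
stopping, \eqref{eq:drift}, Cauchy--Schwarz and \eqref{eq:fourth} give
\[
\E[S_{\tau'}]\ge\frac{\gamma^2}{2\sigma^2}\big(z-\sqrt{C_0z}\big).
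\]
On the other hand $S_{\tau'}\le\Lb+\theta_{\tau'}W_{\tau'}$. We have
$u\le2+(1-u)^4$, and $W_t$ is independent of $u_t$ with mean $\sigma$. Therefore
\[
\E[\theta_{\tau'}W_{\tau'}]\le\frac\gamma\sigma\Big(4+\sum_t\E\big[W_t(1-u_t)^4\big]\Big)
\le(4+C_0)\frac\gamma\sigma .
\]
Thus $z\le A+\sqrt{C_0z}$ with $A=2\sigma^2\Lb/\gamma^2+2(4+C_0)\sigma/\gamma$,
which implies $z\le A+\sqrt{C_0A}+C_0$. Divide by $\sigma$, use
$\sigma\ge\gamma$, and let $T\to\infty$.

\emph{High probability.} Extend the processes past $\tau$ and put
$L'=\log(3/\delta)>1$. The processes $\exp(\pm(N_t-\bar ht)/8-\bar ht/64)$ are
supermartingales. So with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:count}
|N_t-\bar ht|\le\bar ht/8+8L'\quad\text{for all }t.
\end{equation}
Let $t_0=\lfloor72L'/\sigma\rfloor$. On this event
$S_{t_0}\ge-\frac32\sum_{t\le t_0}W_t\ge-134L'$. For $t>t_0$ it also gives
$|\widehat\sigma_t-\sigma|\le\sigma/8+9L'/t\le\sigma/4$, so the predictable
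indicator $J_t=\mathbf 1\{|1-u_t|\le\frac12\}$ equals one.

When $J_t=1$, the increment $\xi_t$ has conditional mean at least
$3\gamma^2/(8\sigma)$ and conditional second moment at most
$\frac92\theta_t^2\sigma\le11\gamma^2/\sigma$. Since $|\xi_t|\le3$ and
$e^{-z}\le1-z+z^2$ on $[-1,1]$, we get
$\E[e^{-\xi_t/60}\mid\filt_{t-1}]\le e^{-\gamma^2/(360\sigma)}$. Set
$T=t_0+\lceil1170\,\sigma L'/\gamma^2\rceil$. By Markov's inequality, with
probability at least $1-\delta/3$,
\[
\sum_{t_0<t\le T}J_t\Big(\xi_t-\frac{\gamma^2}{6\sigma}\Big)\ge-60L'.
\]
On both events $S_T\ge(195-194)L'\ge\Lb$. So $\tau\le T\le C\sigma L'/\gamma^2$,
and \eqref{eq:count} bounds $N\le N_T$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{A good design exists.} Take $\kappa>0$ and $v\in\cV$ with
$\Phi_v(\kappa)>c\kappa$, say $v=\safe$. Choose a rational $s$ with
$F(s)>c\kappa$. Write the maximizer $\min\{r_\kappa,s\}$ as $b+u\cdot(s-b)$, and
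clip $u$ to $[\omega,1-\omega]$. For $r\in[b(x),s]$ the quantity
$s-r+e^{-\kappa}H_x(r)$ is continuous and lies in
$[e^{-\kappa}(s-\beta),s+1]$. By bounded convergence and Lemma~\ref{lem:split},
the clipped $u$ with $\pi=\pi^\circ$ has $\E[\log M-\kappa I]>c\kappa$ for small
$\omega$.

This pair $(u,\pi)$ takes values in a compact subset of $(0,1)^2$. On compact
rectangles in $(0,1)^2$ the function $\E[\log M-\kappa I\mid X,Y]$ is Lipschitz
in $(u(X),\pi(X))$, uniformly in $(X,Y)$. Rational simple functions over a
generating algebra are dense in $L^1(P_X)$. So some listed design $*$ has
$G_*-\kappa\bar\pi_*>c\kappa$. That is,
\begin{equation}\label{eq:good}
G_*>0,\qquad(c+\bar\pi_*)/G_*<1/\kappa .
\end{equation}

\emph{One round.} Call the pilot accurate if every $\widehat G_j$ and
$\widehat\pi_j$ is within $1/n$ of its mean. By Hoeffding's inequality this
fails with probability at most $4ne^{-n^2/2}$. Let $n$ be so large that design
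$*$ is examined, $G_*\ge4/n$, and $(n-1)^8\ge n^7$. After an accurate pilot,
design $*$ is kept. The selected design $j$ then satisfies
$L_{\delta,k}/T_j\le G_j-1/n$ and $T_j\ge L_{\delta,k}/n\ge n^6$. By Hoeffding's
inequality its run fails with probability at most $e^{-n^2/2}$. The expected
cost of that run, given the pilot, is
\begin{equation}\label{eq:run}
T_j(c+\bar\pi_j)\le T_*\Big(c+\widehat\pi_*+\frac1n\Big)
\le\Big\lceil\frac{L_{\delta,k}}{G_*-3/n}\Big\rceil\Big(c+\bar\pi_*+\frac2n\Big).
\end{equation}
For all large $n$, a round therefore ends without a verdict with probability at
most $5ne^{-n^2/2}$. In particular the audit stops almost surely.

\emph{Total cost.} Since $T_j\le n^9$, a round never costs more than
$2(1+c)n^9$. Also $n_{k+1}\le n_k+1$, and at most $2n^8$ rounds have $n_k=n$. As
$\delta\to0$ we have $n_1\to\infty$. An inaccurate first pilot and all later
rounds then contribute
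$O\big(\sum_{n\ge n_1}n^{18}e^{-n^2/2}\big)=o(1)$ to the expected cost. The
first pilot costs $O(\Lb^{3/4})$. By \eqref{eq:good} and \eqref{eq:run}, the
upper limit of $\E[c\tau+N]/\Lb$ is at most $1/\kappa$. Let $\kappa$ approach
$\kappa_c$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

Truncate the auditor so that it stops without a verdict instead of drawing
input $T+1$. This preserves soundness and does not raise $\tau$ or $N$. The
verdict probabilities converge to the original ones as $T\to\infty$.

\emph{Change of measure.} Fix $v$ and $\kappa,\iota>0$. Take the law $Q$ of
Lemma~\ref{lem:lfl} for $v$, under which $v$ is false, and write
$\phi=\phi_{Q,\kappa+\iota}$. With $\mathcal S$ the set of labeled indices, let
\[
\Lambda_v=-\sum_{t\le\tau,\ t\notin\mathcal S}\log q_0(X_t)
-\sum_{t\in\mathcal S}\log q_1(X_t,Y_t).
\]
Let $A$ be an event determined by the final transcript. The event
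$A\cap\{\tau=t,\mathcal S=S\}$ depends only on the seed, $X_1,\dots,X_t$ and
$(Y_i)_{i\in S}$. Since $Q_X\ge q_0P_X$ and $Q\ge q_1P$, summing over $t$ and
$S$ gives $\Prob_Q(A)\ge\E[\mathbf 1_Ae^{-\Lambda_v}]$. By Jensen's inequality,
\begin{equation}\label{eq:com}
\E[\mathbf 1_A\Lambda_v]\ge\Prob(A)\log\frac{\Prob(A)}{\Prob_Q(A)}.
\end{equation}

\emph{Evidence is bounded by cost.} Let $\zeta_t$ be $-\log q_1(X_t,Y_t)$ minus
its conditional mean given $X_t$. The definition of $\phi$ gives
\begin{equation}\label{eq:llr}
\Lambda_v\le\tau\,\E[\phi]+(\kappa+\iota)N+R_v,\qquad
R_v=\sum_{t\le\tau}\big(\phi(X_t)-\E[\phi]\big)+\sum_{t\in\mathcal S}\zeta_t .
\end{equation}
Both densities are at least $\vartheta$ and have mean at most one, and
$\log^2z\le\log^2\vartheta+z$ for $z\ge\vartheta$. So $\phi$ and $\zeta_t$ are
square integrable. Given the transcript, a new input has law $P_X$ and an
unbought label $Y_t$ has law $P_x$ at $x=X_t$. Hence $R_v$ is the final value
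of a mean-zero martingale indexed by the auditor's at most $2T$ actions, and
\[
\E[R_v^2]\le\big(\mathrm{Var}(\phi)+\E[\zeta_1^2]\big)\,\E[\tau].
\]
If $\Phi_v(\kappa)=0$, then $\phi=0$, and $Q_X=P_X$ gives $\E_x[q_1]\le1$ almost
surely. In that case we also have $\E[R_v^2]\le(1+\log^2\vartheta)\,\E[N]$.

\emph{Part (a).} We may assume $p>\delta$ and that the left side is finite. Let
$A_v$ be the event that $v$ is issued, so that
$\Prob_Q(A_v)\le\delta<\Prob(A_v)$ for large $T$. Adding \eqref{eq:com} for
$A_v$ and its complement, and using \eqref{eq:llr}, gives
\[
\kl(\Prob(A_v),\delta)\le\E[\phi]\,\E[\tau]+(\kappa+\iota)\,\E[N].
\]
Here $\E[\phi]\le\Phi_v(\kappa)+\iota$, and $\E[\phi]=0$ if $\Phi_v(\kappa)=0$.
Let $T\to\infty$ and then $\iota\to0$.

\emph{Part (b).} We may assume $\kappa_c<\infty$. Take $\kappa>\kappa_c$, so
that $\Phi_v(\kappa)\le c\kappa$ for all $v\in\cV$, and put
$\mathcal C=c\tau+N$. Set $\kappa'=\kappa+\iota\max\{1,1/c\}$ if $c>0$. Set
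$\kappa'=\kappa+\iota$ if $c=0$, in which case each $\Phi_v(\kappa)$ vanishes.
The bounds above give
\[
\Lambda_v\le\kappa'\mathcal C+R_v,\qquad\E[R_v^2]\le K\,\E[\mathcal C],
\]
with $K$ independent of $\delta$, $T$ and the auditor. Sum \eqref{eq:com} over
the disjoint events $A_v$ and use $p\log p\ge-1/e$ to obtain
\[
\kappa'\,\E[\mathcal C]+2\sqrt{K\,\E[\mathcal C]}\ \ge\ \Lb\sum_{v\in\cV}\Prob(A_v)-1 .
\]
Letting $T\to\infty$ and then $\delta\to0$ gives
$\liminf\E[\mathcal C]/\Lb\ge1/\kappa'$. Finally let $\iota\to0$ and
$\kappa\downarrow\kappa_c$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:minimax}}

If $\bar b<\eps$, multiply the label-free bets $1+\lambda(\eps-b(X_t))$ and
issue \safe{} when the product reaches $1/\delta$. Their mean is at most one
under every law with $\Delta\ge\eps$. For small $\lambda>0$ they are positive
and have positive expected logarithm under $\nu$. So $N^\star=0$. For the main
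case put $w=b-a$ and $m=a+p_1w$, so that $\E_\nu[m]=\eps$, and let
$\kappa=\kl(p_0,p_1)$.

\emph{Lower bound.} Let $Y=y_+(X)$ with probability $p_0$ and $Y=y_-(X)$
otherwise. Then $\Delta=\Delta_0$ and $H_x(r)=(r-b)^{p_0}(r-a)^{1-p_0}$. The
weighted AM--GM inequality gives
\[
r-m=p_0\,\frac{p_1(r-b)}{p_0}+(1-p_0)\,\frac{(1-p_1)(r-a)}{1-p_0}\ge e^{-\kappa}H_x(r).
\]
So $U_x(\kappa)\ge m(x)$, and $\Phi_{\safe}(\kappa)=0$ by \eqref{eq:zero}.
Theorem~\ref{thm:lower}(a) with $p=1$ gives $\E[N]\ge\Lb/\kappa$.

\emph{Upper bound.} Let $z=(D-a(X))/w(X)\in[0,1]$, with $z=0$ where $w=0$. Put
$\theta=\frac{p_1-p_0}{p_1(1-p_1)}$ and $\chi(z)=1+\theta(p_1-z)$. Then
$\chi(0)=\frac{1-p_0}{1-p_1}$ and $\chi(1)=\frac{p_0}{p_1}>0$. For small
$\lambda>0$, label with probability $\lambda w(X)$ and bet
\[
M=1+\theta\lambda(\eps-m(X))+I\,\theta(p_1-z)>0.
\]
Issue \safe{} when the product of the bets reaches $1/\delta$. This is sound
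under every law, because $\E[M\mid X,Y]=1+\theta\lambda(\eps-D)$.

With constants depending only on $p_0$ and $p_1$,
\[
\log M=\theta\lambda(\eps-m(X))+I\log\chi(z)+O(\lambda^2+\lambda I).
\]
Let $P_X=\nu$ and $\Delta\le\Delta_0$, and put $\bar w=\bar b-\bar a$. By
concavity $\log\chi(z)\ge z\log\chi(1)+(1-z)\log\chi(0)$. Moreover
$\E[wz]=\Delta-\bar a\le p_0\bar w$. Hence
$\E[\log M]\ge\lambda\bar w\kappa-O(\lambda^2)$. Wald's identity, applied to
$\min\{\tau,T\}$ with $T\to\infty$, shows that $\E[\tau]$ is finite and
\[
\E[N]=\lambda\bar w\,\E[\tau]\le
\lambda\bar w\,\frac{\Lb+\log\chi(0)+O(\lambda)}{\lambda\bar w\kappa-O(\lambda^2)} .
\]
The bound is uniform in $P$. Let $\lambda\to0$.\hfill$\blacksquare$

\subsection{Proof of Corollaries~\ref{cor:sharp} and~\ref{cor:soft}}

Put $t=\eps/\bar h$. Then $p_0=\frac12$, $p_1=\frac{1+t}2$, and
$\kappa=\kl(p_0,p_1)=-\frac12\log(1-t^2)$ satisfies
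$t^2\le2\kappa\le t^2/(1-t^2)$. Moreover
$\log\frac{1-p_0}{1-p_1}=2\kappa+\log(1+t)\le\kappa(2+2/t)$. So
Theorem~\ref{thm:minimax} gives the display of Corollary~\ref{cor:sharp}, and
$N^\star\ge2(t^{-2}-1)\Lb$. For $\delta\le\frac12$, Theorem~\ref{thm:envelope}
bounds the expected labels of the envelope audit by $(2t^{-2}+Ct^{-1})\Lb$. This
proves the second claim.

The last bound holds for any envelope and increases in $\bar h$. In
Corollary~\ref{cor:soft} we have $\bar h\le\mu$, which gives the upper bound
there. For absolute loss, $d(x,0)=g(x)-f(x)=-d(x,1)$. So $b=-a=\eta$ and
Corollary~\ref{cor:sharp} applies.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:gap}}

Input $1$ has mass $\eps$, and there $D=-1$ with probability $p$ and $D=1$
otherwise. Input $2$ has mass $\eps p^2$, and there $D=-1$ surely. The models
agree on the third input. For $\kappa<\log2$ we have $U_1(\kappa)\le1$ and
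$U_2(\kappa)=1-2e^{-\kappa}<0$. So $\E[U_X(\kappa)]<\eps$ and
$\kappa_0\ge\log2$.

Put $z=\lambda(\eps-\Delta)=\lambda\eps p(2+p)$. Nonnegativity of
\eqref{eq:sold} at $D=1$ on inputs $1$ and $2$ reads
\begin{equation}\label{eq:floors}
(1+z)\,\alpha_1\ge\frac{2z}{2+p},\qquad(1+z)\,\alpha_2\ge\frac{2pz}{2+p}.
\end{equation}
Adding these gives $z\le(2+p)/p$, so $1+z\le3/p$. On input $1$ with $D=-1$ the
bet is at most $(1+z)/p$ by the first inequality. That outcome contributes at
most $p\log(3/p^2)$ to the expected logarithm.

The remaining values of the bet are $1+z$ with probability $1-\alpha_1$ and
$M_1=1+z-\frac{2z}{(2+p)\alpha_1}\ge0$ with probability $\alpha_1(1-p)$. If
$z\le p^{-1/2}$, the inequality $\log t\le t-1$ bounds their contribution by
$\frac{zp}{2+p}+p\le2\sqrt p$. If $z>p^{-1/2}$, then \eqref{eq:floors} gives
$1-\alpha_1\le2\sqrt p$ and $\alpha_2\ge\frac p{2+p}$. The latter implies
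$\alpha_1\le\frac2{2+p}$ and so $M_1\le1$. Their contribution is then at most
$2\sqrt p\log(3/p)$.\hfill$\blacksquare$

\end{document}
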